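\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\par}

\title{\bf The Exact Oracle Risk of Image Denoising with Centered Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basak and Mukherjee denoise an image by smoothing over ellipses that are centered at each pixel and avoid the edges. We determine the best accuracy that centered neighborhoods can deliver when an oracle chooses them. Consider a fixed piecewise $C^2$ image on an $n\times n$ grid, whose edges are segments or arcs of nonvanishing curvature, without cusps. The least mean squared error over all local, centered, convex, edge-avoiding windows is $(\Psi(0)\sigma^2A+o(1))n^{-4/3}$. Here $\sigma^2$ is the noise variance, $A$ is the affine length of the edges, and $\Psi(0)$ is a universal constant defined by a random lattice. We also find the exact constant for symmetric nonnegative kernels, which may cross the edges. The lower bounds hold for arbitrary piecewise $C^2$ edges. On the image of a disc with Gaussian noise, the original procedure has risk at least of order $n^{-1}$, even when it is given the true edge. Given the true edges, a modified ellipse attains $n^{-4/3}$ on all images of the above type. On the piecewise affine ones it comes within a factor $5/4$ of the edge-avoiding optimum.
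\end{abstract}

\section{Introduction}

Denoising comes before most comparisons and measurements of medical, industrial and satellite images. Local averaging removes noise, but it also blurs the edges on which those later tasks depend. A common remedy is to fit the neighborhood to the image, so that it becomes long and thin near an edge. Steering kernels \cite{TFM} do this using gradients, and jump regression methods \cite{Qiu} often use detected edges. Basak and Mukherjee \cite{BM} build an edge-free ellipse around each pixel from two nearby edge points. Very close to an edge they switch to the local clustering of \cite{MQ}. They state a pointwise consistency theorem and study the integrated error by simulation.

Their ellipses are centered at the pixel being estimated. Centering cancels the linear part of the bias. However, it leaves very little room on the inner side of a curved edge, because a neighbor can be used only if its mirror image is on the same side. This raises the question of how accurate a centered neighborhood can be.

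Earlier results on related smoothers give rates for the worst image in a class. Arias-Castro, Salmon and Willett \cite[Theorem 4.3]{ASW} show that centered edge-avoiding \emph{squares}, chosen by an oracle, have worst-case risk of order $n^{-1}$. Maleki, Narayan and Baraniuk \cite{MNB} show that nonlocal means with elongated patches attains $(n^{-1}\log n)^{4/3}$ for $C^2$ edges, in the white noise model with noise level $1/n$. The minimax rate in that model is $n^{-4/3}$ \cite{KT,MNB}. These results give neither a constant nor a lower bound for anisotropic windows at a given image. The closest formula to ours comes from approximation theory. Mirebeau and Cohen \cite{MC} study a functional motivated by anisotropic triangulations, which combines the Hessian determinant of an image with the jump and curvature of its edges. Their setting has no noise and no pixel grid.

The objective of this paper is to find the oracle risk of centered smoothing at each fixed image, including its constant. We prove lower bounds for all piecewise $C^2$ edges (Theorem 1) and exact limits under regularity conditions (Theorem 2). We then show that a modified ellipse, built from the true edges, is nearly optimal under those conditions (Theorem 3), whereas the procedure of \cite{BM} loses a factor $n^{1/3}$ on a disc (Theorem 4). To our knowledge, the edge terms in these formulas are new.

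The edge terms come from about $n^{2/3}$ pixels at distance about $n^{-4/3}$ from an edge. Their windows contain a bounded number of pixels, so pixel counts cannot be replaced by areas. We use two ideas from other fields. First, the largest centered window in a convex region is its Macbeath region \cite{Mac}. Such regions are a standard tool for random polytopes \cite{BL}, and the order $n^{2/3}$ is familiar from convex hulls of lattice points \cite{BB}. Second, the grid seen from these pixels behaves like a random lattice. We prove this with Ratner's theorem, following the approach of Elkies and McMullen \cite{EM} and Shah \cite{Shah}. See \cite{Smith} for related work on lattice points near parabolas.

Section 2 describes the smoothers and the modified ellipse. Section 3 states their properties. Section 4 examines two test images, and Section 5 concludes. The theorems are proved in the Appendix.

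\section{Proposed Methodology}

We observe
\[
z_P=f(P)+\varepsilon_P,\qquad P\in\{(i/n,j/n):1\le i,j\le n\}\subset\Omega=[0,1]^2,
\]
where the errors are i.i.d.\ with mean $0$ and variance $\sigma^2>0$. The risk of an estimator is
\[
R_n(\widehat f)=n^{-2}\sum_P E\big(\widehat f(P)-f(P)\big)^2 .
\]
The edge set $J$ is a finite union of compact simple $C^2$ arcs that meet only at their endpoints. The frame of $\Omega$ is counted as part of $J$. The function $f$ is continuous off $J$. Along the interior of each arc it has limits from each side lying in $\Omega$, and it equals the limit from one fixed side. Let $\Delta$ be the absolute jump and $\kappa$ the absolute curvature. The \emph{affine length} of the edges is
\[
A=\int_J\kappa^{1/3}\,ds .
\]
We call the image \emph{regular} if it also satisfies the following conditions.
\begin{itemize}
\item[(R1)] Each arc is a segment or has $\kappa>0$ throughout, endpoints included.
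\item[(R2)] No two arcs leave a common endpoint in the same direction.
\item[(R3)] Off $J$, the function $f$ is $C^2$ with bounded second derivatives.
\end{itemize}
Corners and junctions are allowed.

\subsection{Two classes of centered smoothers}

Fix bandwidths $h_n\to0$, and consider
\[
\widehat f(P)=\sum_{|v|\le h_n}w_P(v)\,z_{P+v},\qquad\sum_vw_P(v)=1,
\]
where $w_P(v)=0$ unless $P+v$ is a pixel. The weights are nonrandom, but they may depend on $P$, $n$, $f$ and $\sigma$ in any way.

\head{Class $\cE$ (edge-avoiding windows).} The pixels with nonzero weight lie in a convex set that is symmetric about $P$ and either misses $J$ or is contained in $J$. The weights may have any sign. This covers local polynomial regression of any degree, with any kernel, on a centered edge-free ellipse.

\head{Class $\cS$ (symmetric kernels).} The weights satisfy $w_P(v)=w_P(-v)\ge0$. They may cross edges. This covers nonnegative elliptical kernels with arbitrary size, elongation and orientation at each target pixel.

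\medskip
We write $R_n^{\cE}$ and $R_n^{\cS}$ for the infimum of the risk over each class.

\subsection{Construction of the elliptical neighborhood}

Given $J$ and a maximal half-length $h$, we define a neighborhood $E_P$ for each pixel $P\notin J$.
\begin{enumerate}
\item Find a point $P_1\in J$ nearest to $P$, and put $b=\frac45\min(|PP_1|,h)$.
\item Consider open ellipses centered at $P$, with half-axis $b$ along $PP_1$ and half-axis $a\in[b,h]$ perpendicular to it. Let $E_P$ be the longest one that misses $J$.
\end{enumerate}
If $P$ is interior to a straight arc, let $E_P$ be the longest open interval of that arc centered at $P$ with half-length at most $h$. For any other $P\in J$, let $E_P=\{P\}$. The estimator $\widetilde f(P)$ is the plain average over the pixels of $E_P$, whose number we denote by $|E_P|$.

The first step follows \cite{BM}, except that the margin between ellipse and edge is now proportional to $|PP_1|$. There is no clustering step.

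\section{Statistical Properties}

Let $X$ be the space of planar lattices of covolume one, and let $\mu$ be its $SL_2(\R)$-invariant probability measure. Define the lens
\[
L_t=\{(x,y):|y|+x^2/2\le t\},
\]
whose area is $\omega t^{3/2}$ with $\omega=8\sqrt2/3$. Let $N_t(\Lambda)$ be the number of points of $\Lambda\in X$ in $L_t$, including the origin. Put
\[
\Psi(\tau)=\int_0^\infty\!\!\int_X\frac{d\mu(\Lambda)\,dt}{N_t(\Lambda)+\tau}\quad(\tau\ge0),\qquad\Psi(\infty)=0 .
\]
Lemma 1 shows that
\begin{equation}\label{psi}
0.998\,(1+\tau)^{-1/3}\le\Psi(\tau)\le\Psi(0)\le3.13 .
\end{equation}

\head{Theorem 1:} For every image of Section 2, regular or not, and every $h_n\to0$,
\[
\liminf_{n\to\infty}n^{4/3}R_n^{\cE}\ge\sigma^2\Psi(0)A,\qquad
\liminf_{n\to\infty}n^{4/3}R_n^{\cS}\ge\sigma^2\int_J\Psi\Big(\frac{4\sigma^2}{\Delta^2}\Big)\kappa^{1/3}ds .
\]
If the windows and weights of class $\cE$ are allowed to depend arbitrarily on the data, we still have $\liminf n^{4/3}R_n(\widehat f)\ge0.39\,\sigma^2A$.

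\head{Theorem 2:} If the image is regular, $h_n\to0$ and $n^{1/3}h_n\to\infty$, then
\begin{align*}
\lim_{n\to\infty}n^{4/3}R_n^{\cE}&=\sigma^2\Psi(0)A,\\
\lim_{n\to\infty}n^{4/3}R_n^{\cS}&=\sigma^2\int_J\Psi\Big(\frac{4\sigma^2}{\Delta^2}\Big)\kappa^{1/3}ds
+\Big(\frac{\sigma^4}{3\pi^2}\Big)^{1/3}\int_{\Omega\setminus J}(\det\nabla^2f)_+^{1/3}.
\end{align*}

\head{Theorem 3:} Assume that the image is regular. With $h=n^{-1/3}$, the estimator of Section 2.2 has $R_n(\widetilde f)=O(n^{-4/3})$. If moreover $f$ is affine on each component of $\Omega\setminus J$, and we take $h\to0$ with $n^{1/3}h\to\infty$, then
\[
\limsup_{n\to\infty}n^{4/3}R_n(\widetilde f)\le\tfrac54\,\sigma^2\Psi(0)A .
\]

\head{Remark:} The limits hold along all $n$, without averaging over the position or orientation of the grid. Straight edges, corners and junctions contribute nothing at this order. The parameter $4\sigma^2/\Delta^2$ measures the benefit of crossing an edge: the best possible crossing is worth that many extra pixels. The Hessian term in Theorem 2 is a bias--variance calculation of a classical kind. In particular, the cancellation of bias at saddle points is known from Terrell and Scott \cite{TS}.

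\section{Comparisons on Test Images}

The comparisons in this section are analytical.

\subsection{The competing method}

The procedure of \cite{BM} takes a detected edge set $\widehat J$ and a margin $\gamma_n>0$. Let $P_1$ be the point of $\widehat J$ nearest to $P$.

If $|PP_1|\ge\gamma_n$, consider the strip perpendicular to $PP_1$ whose sides pass through $P_1$ and through its reflection in $P$. Let $|PP_2|$ be the distance from $P$ to the part of $\widehat J$ in this strip. Kernel regression is applied on the ellipse with half-axes $|PP_1|-\gamma_n$ and $|PP_2|-\gamma_n$, subject to a maximal length.

If $|PP_1|<\gamma_n$, the intensities within distance $\gamma_n$ of $P$ are split at the threshold that maximizes the ratio of the between-group to the within-group sum of squares. The estimate is a weighted average of the group containing $z_P$. We allow any nonnegative, data-dependent weights here. In either branch, a window with only one pixel returns $z_P$.

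\subsection{A disc}

Let $f=\Delta\mathbf 1_K$, where $\Delta>0$ and $K$ is the closed disc with center $(\frac12,\frac12)$ and radius $\frac14$.

\head{Theorem 4:} Assume Gaussian errors and $\gamma_n\to0$. Suppose that either $\widehat J=\partial K$, or $\widehat J$ is a set of pixels whose Hausdorff distance from $\partial K$ is less than $\gamma_n/2$ with probability tending to one. Then there is $c>0$ such that the procedure of Section 4.1 satisfies, for all large $n$,
\[
R_n(\widehat f)\ge c\max(\gamma_n,n^{-1}).
\]
At $P_0=(\frac34,\frac12)$ it satisfies $\Pr(|\widehat f(P_0)-f(P_0)|>c)\ge c$ for all large $n$ divisible by $4$.

\medskip
The Hausdorff condition is the one used in the proof of Theorem 1 of \cite{BM}, which asserts consistency also at nonsingular points on an edge. Theorem 4 shows that this part of the assertion fails under that condition. It says nothing against consistency at fixed points off the edges.

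On this image, the modified ellipse improves the risk from at least $c/n$ to order $n^{-4/3}$, and no smoother in $\cE$ or $\cS$ has a better order. The barrier belongs to these classes of smoothers, since other estimators do far better. For example, discs cut out only $O(n^6)$ sets of pixels. With $\Delta$ known, let $\widehat g$ be the least squares fit among the corresponding images $g$. Then $\|\widehat g-f\|\le2\max_{g\ne f}|\langle\varepsilon,g-f\rangle|/\|g-f\|$, so its risk is $O(n^{-2}\log n)$.

\subsection{A nearly straight edge}

Smoothness of the edges cannot replace (R1) in Theorem 2.

\head{Proposition 1:} For every $h_n\to0$ there is a binary image with a single $C^\infty$ edge inside the frame, for which $R_n^{\cE}$ and $R_n^{\cS}$ are at least $n^{-1-o(1)}$ along a subsequence.

\medskip
The edge touches one row of pixels in a set without three-term arithmetic progressions.

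\section{Concluding Remarks}

For a regular image, the cost of centered edge-avoiding smoothing is a universal multiple of the affine length of its edges. Higher polynomial degree, better kernels and other convex shapes cannot reduce this cost. For piecewise affine images with $A>0$, plain averages over ellipses already come within $25\%$ of it.

Our upper bounds use the true edges, and we do not prove that they are attained with estimated edges. The exact constants concern nonrandom weights. For data-dependent weights we prove a lower bound only in class $\cE$, so the steering algorithm of \cite{TFM} is not covered. Natural next questions are a closed form for $\Psi$ and the corresponding theory for three-dimensional images.

\appendix
\section{Appendix}

Let $d(P)$ be the distance from $P$ to $J$, and $r(P)$ its distance to the set of endpoints of the arcs. Constants $c,C>0$ may depend on the image and on $\sigma$.

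Parametrize an arc with $\kappa>0$ as $p(\alpha)$, where $d\alpha=\kappa^{1/3}ds$. Let $e_1$ be its unit tangent and $e_2$ the unit normal pointing to the center of curvature. Choose the direction of travel so that $(e_1,e_2)$ is positively oriented. We call the side of $e_2$ the \emph{inner} side. Define
\[
D_\alpha v=\big(n^{2/3}\kappa^{1/3}\langle v,e_1\rangle,\ n^{4/3}\kappa^{-1/3}\langle v,e_2\rangle\big),\qquad T_\alpha(Q)=D_\alpha(Q-p(\alpha)).
\]
Since $\det D_\alpha=n^2$, the lattice $\Lambda_n(\alpha)=D_\alpha(n^{-1}\Z^2)$ belongs to $X$. For a grid point $P$ near the arc, let $p(\alpha_P)$ be its nearest point on the arc. Define the scaled depth $t_P$ by $T_{\alpha_P}(P)=(0,t_P)$, and put $\Lambda_P=\Lambda_n(\alpha_P)$.

Let $Y=G/\Gamma$ be the space of translates of lattices in $X$, where $G=SL_2(\R)\ltimes\R^2$ and $\Gamma=SL_2(\Z)\ltimes\Z^2$. Its invariant probability measure $\mu_Y$ is obtained by drawing a lattice from $\mu$ and translating it uniformly. We use three known results.
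\begin{itemize}
\item[(F1)] Under $\mu$, the mean number of nonzero lattice points in a Borel set equals its area \cite{Sie}.
\item[(F2)] Let $k_\theta$ be rotation by $\theta$, with $\theta$ uniform on any fixed interval. The law of $\mathrm{diag}(R^{-1},R)k_\theta\Z^2$ converges weakly to $\mu$ as $R\to\infty$ (\cite{EsM}; \cite[Section 5]{MS}).
\item[(F3)] An ergodic invariant probability measure for a one-parameter unipotent subgroup $U\subset G$ on $Y$ is the $H$-invariant measure on a closed orbit of a closed connected subgroup $H\supset U$ \cite{Rat}.
\end{itemize}
We also use the classical ergodicity of the horocycle flow on $(X,\mu)$.

\head{Lemma 1:} Let $B$ be a bounded convex set symmetric about the origin.
\begin{itemize}
\item[(i)] If a set of pixels is covered by $k$ translates of $B/2$, and $E_P\supset P+B$ for each of its pixels, then $\sum1/|E_P|\le k$ over this set.
\item[(ii)] A lattice of covolume $V$ has at least $\mathrm{area}(B)/(4V)$ points in $B$.
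\item[(iii)] The bounds \eqref{psi} hold.
\end{itemize}

\head{Proof:} Differences of points in a translate of $B/2$ lie in $B$. So no such translate contains more lattice points than $B$ does. This gives (i), and averaging over translates gives (ii). By (ii),
\[
\Psi(0)\le\int_0^\infty\min\{1,4/(\omega t^{3/2})\}\,dt=3(9/8)^{1/3}<3.13 .
\]
By (F1) and Jensen's inequality,
\[
\Psi(\tau)\ge\int_0^\infty\frac{dt}{1+\tau+\omega t^{3/2}}=\frac{4\pi}{3\sqrt3}\,\omega^{-2/3}(1+\tau)^{-1/3},
\]
and the constant exceeds $0.998$. \qed

\head{Lemma 2:} Let $I$ be a compact parameter interval in the interior of a $C^2$ arc with $\kappa>0$, and let $T<\infty$. Let $F$ be bounded, measurable and almost everywhere continuous on $I\times[-T,T]\times X$. Then
\[
n^{-2/3}\sum_{\alpha_P\in I,\ |t_P|\le T}F(\alpha_P,t_P,\Lambda_P)\longrightarrow\int_I\int_{-T}^T\int_XF\,d\mu\,dt\,d\alpha .
\]

\head{Proof:} Let $\alpha$ be uniform on a subinterval $I'\subset I$, and put $Y_n(\alpha)=T_\alpha(n^{-1}\Z^2)\in Y$.

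\emph{Step 1: the law of $\Lambda_n(\alpha)$ tends to $\mu$.} We have
\[
\Lambda_n(\alpha)=\mathrm{diag}(\kappa^{1/3},\kappa^{-1/3})\,\mathrm{diag}(n^{-1/3},n^{1/3})\,k_{\theta(\alpha)}\Z^2 ,
\]
where $\kappa$ and $|\theta'|=\kappa^{2/3}$ are continuous and positive. Divide $I'$ into short intervals on which they are nearly constant, and apply (F2) and the invariance of $\mu$.

\emph{Step 2: the law of $Y_n(\alpha)$ tends to $\mu_Y$.} The projection $Y\to X$ is proper, so these laws are tight by Step 1. Let $\nu$ be a subsequential limit. It projects to $\mu$. Consider the unipotent group of affine maps
\[
u_\xi(x,y)=(x+\xi,\ y+\xi x+\xi^2/2),
\]
and let $\bar u_\xi$ be the linear part of $u_\xi$.

Put $\alpha'=\alpha+\xi n^{-2/3}$ with $\xi$ bounded. From $\alpha$ to $\alpha'$, the arclength is $(1+o(1))\xi n^{-2/3}\kappa^{-1/3}$ and the tangent turns by $(1+o(1))\xi n^{-2/3}\kappa^{2/3}$. Hence $T_\alpha T_{\alpha'}^{-1}$ sends the origin to $(\xi,\xi^2/2)+o(1)$. Its linear part sends $(1,0)$ to $(1,\xi)+o(1)$ and $(0,1)$ to $(0,1)+o(1)$. Thus
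\begin{equation}\label{flow}
T_\alpha T_{\alpha+\xi n^{-2/3}}^{-1}\longrightarrow u_\xi,
\end{equation}
uniformly in $\alpha\in I$ and bounded $\xi$. Shifting $\alpha$ by $\xi n^{-2/3}$ changes its law by $o(1)$ in total variation. Testing against continuous functions of compact support, we conclude that $\nu$ is invariant under every $u_\xi$.

The ergodic components of $\nu$ project to $\bar u$-invariant measures whose average is $\mu$. As $\mu$ is ergodic, almost all of them project to $\mu$. Take such a component, with its group $H$ from (F3). The linear parts of $H$ have an orbit of full measure in $X$, so they form all of $SL_2(\R)$. The translations in the Lie algebra of $H$ then form an $SL_2(\R)$-invariant subspace, which is $\{0\}$ or $\R^2$.

In the first case the Lie algebra is isomorphic to $\mathfrak{sl}_2$. Write affine maps as $3\times3$ matrices. By complete reducibility, the invariant plane $\R^2\times\{0\}$ has an invariant complement, so $H$ fixes a point of the affine plane. This is impossible, since $u_1$ fixes no point. Therefore $H=G$ and $\nu=\mu_Y$.

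\emph{Step 3: uniform integrability.} Suppose that $\Lambda_n(\alpha)$ has a nonzero vector of length at most $\lambda\le1$. It comes from some $q\in\Z^2$ with $0<|q|\le C\lambda n^{1/3}$ and $|\langle q,e_2(\alpha)\rangle|\le C\lambda n^{-1/3}$. The normal turns at a speed bounded below, so for given $q$ the last event has probability at most $C\lambda n^{-1/3}/|q|$. The sum over $q$ is at most $C\lambda^2$.

If the shortest vector has length $\lambda$, the points of $Y_n(\alpha)$ lie on parallel lines $1/\lambda$ apart, with spacing $\lambda$ on each line. A fixed bounded set then contains $O(1+1/\lambda)$ of them. So the number of points of $Y_n(\alpha)$ in that set exceeds $M$ with probability $O(M^{-2})$, uniformly in $n$.

\emph{Step 4: passing to pixels.} Let $F_0(t,\Lambda)$ belong to $C_c(\R\times X)$, or be a function in $C_c(\R)$ of $t$ alone. Choose $\psi\in C_c(\R)$ with integral one, and put $\xi_P=n^{2/3}(\alpha_P-\alpha)$. Then
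\[
n^{-2/3}\sum_{\alpha_P\in I'}F_0(t_P,\Lambda_P)=\int_{I'}\sum_P\psi(\xi_P)F_0(t_P,\Lambda_P)\,d\alpha+O(n^{-1/3}).
\]
The error comes from the $O(n^{1/3})$ grid points with bounded $t_P$ and with $\alpha_P$ within $O(n^{-2/3})$ of an end of $I'$.

The point $T_\alpha(P)$ stays bounded exactly when $(\xi_P,t_P)$ does. For such points, \eqref{flow} gives
\[
T_\alpha(P)=(\xi_P,\ t_P+\xi_P^2/2)+o(1),\qquad\Lambda_P=(\bar u_{-\xi_P}+o(1))\Lambda_n(\alpha).
\]
For a translate $Z$ of a lattice $\Lambda$, define the continuous function
\[
\Phi(Z)=\sum_{(x,y)\in Z}\psi(x)F_0(y-x^2/2,\ \bar u_{-x}\Lambda).
\]
By uniform continuity, the inner sum above differs from $\Phi(Y_n(\alpha))$ by $o(1)$ times the number of points of $Y_n(\alpha)$ in a fixed bounded set. By Steps 2 and 3, its integral tends to
\[
|I'|\int_Y\Phi\,d\mu_Y=|I'|\int_\R\int_XF_0\,d\mu\,dt .
\]
Here we averaged over the uniform translation and used the invariance of $\mu$.

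The first kind of $F_0$ gives vague convergence of the measures $n^{-2/3}\sum_P\delta_{(\alpha_P,t_P,\Lambda_P)}$. The second kind shows that no mass escapes in $X$. Hence they converge weakly on $I\times[-T,T]\times X$. \qed

\medskip
For each $\Lambda$, only countably many $t$ place a lattice point on $\partial L_t$. So $(t,\Lambda)\mapsto N_t(\Lambda)$ is almost everywhere continuous, and Lemma 2 applies to the functions of it used below.

\head{Lemma 3:} Let $I$ be as in Lemma 2, on an arc of $J$. Fix $0<\zeta,\beta<1$. For large $n$, the following hold for all pixels with $\alpha_P\in I$ and $t=t_P\in[\beta,1/\beta]$, where $D=D_{\alpha_P}$.
\begin{itemize}
\item[(i)] If $|v|\le h_n$ and $Dv\notin L_{t/(1-\zeta)}$, then one of $P\pm v$ lies strictly on the outer side.
\item[(ii)] The set $P+D^{-1}L_{t/(1+2\zeta)}$ misses $J$.
\item[(iii)] If $h\ge n^{-1/3}$, then $E_P\supset P+D^{-1}L_{t'}$, where $t'=\frac45t/(1+2\zeta)$.
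\end{itemize}

\head{Proof:} Use the coordinates $(x,y)=D(Q-P)$. Within any distance $o(1)$ of $P$ in the image, $J$ is a graph
\[
y=-t+\varphi(x),\qquad(1-\zeta)x^2/2\le\varphi(x)\le(1+\zeta)x^2/2 .
\]
In (i) we have $|y|+(1-\zeta)x^2/2>t$, so one of $\pm(x,y)$ is below the graph. In (ii) we have $|y|+(1+\zeta)x^2/2<t$, so both are above it.

For (iii), put $b'=4t/5$ and $g=(1+\zeta)x^2/(2b')$. On the ellipse $g+(y/b')^2<1$,
\[
|y|+(1+\zeta)x^2/2<b'\big(\sqrt{1-g}+g\big)\le\tfrac54b'=t .
\]
So this ellipse misses $J$. In the image it has the same minor axis as $E_P$ and a length of order $n^{-2/3}$, so it lies in $E_P$. It contains $L_{t'}$, because there $g+|y|/b'\le(1+\zeta)t'/b'<1$. \qed

\medskip
For a regular image, let $K_n(\beta)$ be the set of pixels whose nearest point of $J$ is on a curved arc, with $r(P)\ge\beta^2$ and $\beta\le t_P\le1/\beta$. Lemmas 2 and 3 apply to these pixels. The next lemma controls the others.

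\head{Lemma 4:} Let the image be regular and $n^{-1/3}\le h\to0$. For fixed small $\beta>0$ and fixed $0<\eta\le1$,
\[
\sum_{P\notin K_n(\beta),\ d(P)\le\eta}\frac1{|E_P|}\le C\big(\beta^{1/2}n^{2/3}+\eta h^{-2}\big)+o(n^{2/3}),
\]
where $C$ does not depend on $\beta$ or $\eta$.

\head{Proof:} Write $d=d(P)$ and $r=r(P)$. By (R2) and compactness, there is a small $c_1>0$ with the following property. If $d<c_1r$, the part of $J$ within $2c_1r$ of $P$ belongs to the nearest arc. It lies between the tangent at $P_1$ and a parabola of bounded curvature tangent there on the inner side.

The ellipse stays at distance at least $d/5$ from this tangent. So for $0<d<\min(h,c_1r)$ its half-axes satisfy
\begin{equation}\label{axes}
b=4d/5,\qquad a\ge c\min(\sqrt d,r,h).
\end{equation}
The term $\sqrt d$ can be omitted if the arc is straight or if $P$ is on its outer side. We now divide the pixels into five groups, each time excluding the earlier groups.

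\emph{(a) Pixels with $h\le d\le\eta$.} Here $E_P$ contains a disc of radius $4h/5$. These pixels are covered by $O(\eta h^{-2})$ discs of radius $2h/5$, so Lemma 1(i) bounds their sum by $O(\eta h^{-2})$.

\emph{(b) Pixels with $r<1/n$ or $d\ge c_1r$.} There are $O(1)$ of the first kind. For the second kind with $\rho\le r<2\rho$, the ellipse contains a disc of radius $c\rho$. By Lemma 1(i), each dyadic $\rho$ contributes $O(1)$. The total is $O(\log n)$.

\emph{(c) Pixels nearest to a curved arc, with $|t_P|>1/\beta$.} Group them by dyadic $\rho$ and $\delta$ with $\rho\le r<2\rho$ and $\delta\le d<2\delta$. Then $\delta\ge cn^{-4/3}/\beta$. Put $\ell=\min(\sqrt\delta,\rho,h)$, so that $\ell^2\le\delta\le C\ell$.

The nearest edge points of a group lie on a part of the arc of length $O(\rho)$. Cut this part into $O(\rho/\ell)$ pieces of length at most $\ell$. On each piece the tangent turns by $O(\ell)$. By \eqref{axes}, all ellipses belonging to the piece contain $P+B$ for one rectangle $B$ with sides $c\ell$ and $c\delta$. Their centers lie in a parallel rectangle with sides $C\ell$ and $C\delta$. So each piece contributes $O(1)$ by Lemma 1(i), and the total is at most
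\[
C\sum_{\rho,\delta}\Big(\frac\rho{\sqrt\delta}+1+\frac\rho h\Big)\le C\big(\beta^{1/2}n^{2/3}+\log^2n+h^{-1}\log n\big).
\]

\emph{(d) Pixels nearest to a straight arc.} Only $O(\log n)$ dyadic values of $\delta$ occur. Indeed, three noncollinear pixels span a triangle of area at least $1/(2n^2)$. The pixels within $n^{-3}$ of the segment are therefore collinear, and their signed distances to its line form an arithmetic progression with at most $n$ terms. Apart from at most two terms, the nonzero absolute values are within a factor $n+1$ of one another.

Now repeat (c) with $\ell=\min(\rho,h)$, since the tangent does not turn. The pixels with $d=0$ form one further class, for which $B$ is a segment. The total is $O(\log^2n+h^{-1}\log n)$.

\emph{(e) Pixels nearest to a curved arc, with $|t_P|\le1/\beta$.} Extend the arc slightly past its endpoints with $\kappa>0$, and apply Lemma 2. At most $C\beta n^{2/3}+o(n^{2/3})$ of these pixels have $r<\beta^2$ or $|t_P|<\beta$. Each contributes at most one.

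The others outside $K_n(\beta)$ have $t_P\le-\beta$ and $r\ge\beta^2$. They are on the outer side, so for large $n$ their ellipses have area at least $c\beta n^{-4/3}h$. By Lemma 1(ii), $|E_P|\ge c\beta n^{1/3}$. There are $O(n^{2/3}/\beta)$ such pixels, so they contribute $o(n^{2/3})$.

Since $h^{-1}\le n^{1/3}$, the lemma follows. \qed

\head{Proof of Theorem 1:} Take a pixel as in Lemma 3, and put $N=N_{t_P/(1-\zeta)}(\Lambda_P)$.

In class $\cE$, the part of the window within $h_n$ of $P$ is convex and misses $J$, so it lies on the inner side. By symmetry and Lemma 3(i), it contains at most $N$ pixels. The weights sum to one, so the variance is at least $\sigma^2/N$.

In class $\cS$, let $\lambda$ be the total weight on offsets with $Dv\notin L_{t_P/(1-\zeta)}$. The variance is at least $\sigma^2(1-\lambda)^2/N$. By Lemma 3(i) and symmetry, pixels strictly on the outer side carry weight at least $\lambda/2$. Each difference $f(P+v)-f(P)$ is uniformly within $o(1)$ of either zero or the signed jump, and the latter holds on the outer side. The weights are nonnegative, so the absolute bias is at least $\lambda\Delta/2-o(1)$. Up to $o(1)$, the risk at $P$ is thus at least
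\begin{equation}\label{mix}
\min_{0\le\lambda\le1}\Big\{\frac{\sigma^2(1-\lambda)^2}N+\frac{\lambda^2\Delta^2}4\Big\}=\frac{\sigma^2\Delta^2}{N\Delta^2+4\sigma^2}.
\end{equation}

Sum these bounds by Lemma 2 over finitely many disjoint intervals $I$. Then let $\beta\to0$ and $\zeta\to0$, and let the intervals exhaust $\{\kappa>0\}$. This proves the first two inequalities.

If $N=1$, every estimator in class $\cE$ equals $z_P$, however its weights are chosen. Nonzero lattice points occur in opposite pairs, so (F1) gives $\mu(N_t>1)\le\omega t^{3/2}/2$. The last inequality now follows from Lemma 2 and
\[
\int_0^\infty(1-\omega t^{3/2}/2)_+\,dt=\tfrac35(2/\omega)^{2/3}>0.39 .
\]
\qed

\head{Proof of Theorem 2:} The weights can be optimized separately at each pixel. Fix small $\eta,\beta,\zeta>0$.

\emph{Pixels in $K_n(\beta)$.} Let $N=N_{t_P/(1+2\zeta)}(\Lambda_P)$. The plain average over the lens of Lemma 3(ii) is in class $\cE$ and has risk $\sigma^2/N+o(1)$.

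For class $\cS$, give this average the weight $1-\lambda$. Spread the weight $\lambda$ evenly over the offsets with length in $[n^{-1/2},2n^{-1/2}]$ and direction within $45^\circ$ of $\pm e_2$. Their number tends to infinity, and each opposite pair has one pixel on each side of the edge. So the best $\lambda$ attains \eqref{mix} up to $o(1)$.

By Lemma 2, in either class the limiting contribution of $K_n(\beta)$ to $n^{4/3}R_n$ is at most $1+2\zeta$ times the stated edge term.

\emph{Other pixels with $d(P)\le\eta$.} Use $\widetilde f$ with $h=n^{-1/3}$, which belongs to both classes. For any $h$, symmetry and (R3) give
\begin{equation}\label{bias}
|E\widetilde f(P)-f(P)|\le h^2\sup_{\Omega\setminus J}\|\nabla^2f\| .
\end{equation}
For a pixel on a straight arc, this follows by passing to the one-sided limit. There are $O(\eta n^2)$ pixels with $d\le\eta$. By \eqref{bias} and Lemma 4, their limiting contribution is at most $C(\beta^{1/2}+\eta)$.

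Conversely, the proof of Theorem 1 uses only pixels with $d\le\eta$. So these pixels, together with $K_n(\beta)$, contribute at least the edge term.

\emph{Pixels with $d(P)>\eta$.} The plain average on a disc of radius $n^{-1/3}$ has risk $O(n^{-4/3})$, uniformly in $P$. By dominated convergence, it suffices to find the limit of $n^{4/3}$ times the optimal risk as $P\to x\notin J$.

In class $\cE$, fit a quadratic by least squares on the disc of radius $Mn^{-1/3}$. The weights reproduce quadratics and are $O(M^{-2}n^{-4/3})$. The variance is therefore $O(M^{-2}n^{-4/3})$, and continuity of the Hessian makes the bias $o(n^{-2/3})$. Letting $M\to\infty$ shows that the limit is zero.

In class $\cS$, put $Q=\nabla^2f(x)$ and $q(v)=v^TQv/2$. Suppose first that $\det Q\le0$. For every $\delta>0$, some centered ellipse of area one has a mean of $q$ at most $\delta$ in absolute value. The plain average over its dilate by $Mn^{-1/3}$ has risk at most $(M^4\delta^2+\sigma^2M^{-2}+o(1))n^{-4/3}$. Again the limit is zero.

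If $\det Q>0$, we may assume that $Q$ is positive definite. For symmetric nonnegative weights, the bias is uniformly $(1+o(1))\sum wq$. Put
\[
m=2\pi n^2/\sqrt{\det Q},\qquad y=(6\sigma^2/m)^{1/3}.
\]
Riemann sums over $v\in n^{-1}\Z^2$ give
\[
\sum(y-q)_+\sim\frac{my^2}2,\qquad\sum q\,(y-q)_+\sim\frac{my^3}6,\qquad\sum(y-q)_+^2\sim\frac{my^3}3=2\sigma^2 .
\]
The weights proportional to $(y-q)_+$ have support of radius $O(n^{-1/3})$ and risk $(1+o(1))y^2/3$. For any other nonnegative weights summing to one,
\begin{align*}
\Big(\sum wq\Big)^2+\sigma^2\sum w^2&\ge\frac{2y}3\sum wq-\frac{y^2}9+\sigma^2\sum w^2\\
&=\frac{5y^2}9+\sum\Big(\sigma^2w^2-\frac{2y}3(y-q)w\Big)\\
&\ge\frac{5y^2}9-\frac{y^2}{9\sigma^2}\sum(y-q)_+^2=(1+o(1))\frac{y^2}3 .
\end{align*}
Finally, $y^2/3=(\sigma^4\det Q/(3\pi^2))^{1/3}n^{-4/3}$. Add the three contributions and let $\eta,\beta,\zeta\to0$. \qed

\head{Proof of Theorem 3:} Apply Lemmas 2 and 3(iii) on $K_n(\beta)$, and Lemma 4 with $\eta=1$ elsewhere. This gives
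\[
\sum_P\frac1{|E_P|}\le\Big(\tfrac54(1+2\zeta)\Psi(0)A+C\beta^{1/2}+o(1)\Big)n^{2/3}+Ch^{-2}.
\]
The average variance is $\sigma^2n^{-2}$ times this sum. By \eqref{bias}, the squared bias is $O(h^4)$, and it vanishes if $f$ is piecewise affine. Taking $h=n^{-1/3}$ gives the first claim. In the second claim $h^{-2}=o(n^{2/3})$, and we let $\beta,\zeta\to0$. \qed

\head{Proof of Theorem 4:} Let $P$ be a pixel within $\gamma_n/2$ of the circle. We first show that its clustering estimate errs by more than $c$ with probability at least $c$, uniformly for large $n$.

After shifting and possibly reflecting the intensities, $f(P)=0$ and the other level is $\Delta>0$. Let $m$ be the number of pixels in the window. If $m\le m_0$ for a constant $m_0$, then all errors in the window exceed $\sigma$ with probability bounded below. On that event the estimate exceeds $\sigma$.

It remains to treat large $m$. A chord at half the radius cuts off more than $19\%$ of a disc. So the fraction $p$ of pixels at level $\Delta$ is at least $1/10$. Below, ``with high probability'' means with probability tending to one as $m\to\infty$, uniformly in $p\in[1/10,1]$.

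The chosen split maximizes the between-group sum of squares $B$ and minimizes the within-group sum. Let $s^*$ be the midpoint of the two group means. Almost surely no intensity equals $s^*$. The split is then the one at $s^*$, since otherwise reassigning each value to the nearer mean would improve it.

The split at zero shows that $B\ge c'm$ with high probability, for some $c'>0$. If $s^*>M$ and at most half of the values exceed $M$, the Cauchy--Schwarz inequality gives
\[
B\le2\sum_{z>M}(z-\bar z)^2 .
\]
For a large constant $M$, the right side is below $c'm$ with high probability. The lower tail is treated in the same way. Hence $|s^*|\le M$ with high probability.

Let $g_-(s)$ and $g_+(s)$ be the means of the mixture $(1-p)N(0,\sigma^2)+pN(\Delta,\sigma^2)$ conditioned to lie below and above $s$. Both conditional means of $N(\theta,\sigma^2)$ increase strictly with $\theta$, and their average is $s$ when $\theta=s$. Hence
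\[
\tfrac12\big(g_-(s)+g_+(s)\big)-s>0\qquad\text{for }s\le0 .
\]
By compactness, there is $c>0$ such that the left side is at least $c$ for all $s\in[-M,c]$ and $p\in[1/10,1]$. Its sample version vanishes at $s^*$. The uniform law of large numbers therefore gives $c<s^*\le M$ with high probability.

The event $z_P>M$ has a fixed positive probability. When both events occur, every value in the group of $P$ exceeds $c$, and so does the estimate. This proves the claim.

Under either assumption on $\widehat J$, all these pixels go to the clustering branch with probability tending to one. This proves the statement about $P_0$. If $\gamma_n\ge1/n$, each pixel column meeting the disc contains at least $\lfloor n\gamma_n\rfloor$ such pixels. Hence $R_n\ge c\gamma_n$.

A set of pixels has Hausdorff distance at least $1/(2n)$ from the circle. So for large $n$, the case $\gamma_n<1/n$ arises only when $\widehat J=\partial K$. At least $cn$ pixels lie inside $K$ at depth in $(0,1/n]$. For each of them, the strip contains points of the circle arbitrarily close to $P_1$, so $|PP_2|=|PP_1|$. In either branch the window has radius less than $1/n$, and $\widehat f(P)=z_P$. Hence $R_n\ge c/n$. \qed

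\head{Proof of Proposition 1:} Take disjoint closed intervals $I_k\subset(0,1)$ accumulating only at $0$. Choose even integers $n_k\to\infty$ with $|I_k|\ge\max(4h_{n_k},1/\log n_k)$. Behrend \cite{Beh} constructs subsets of $\{1,\dots,m\}$ of size $m^{1-o(1)}$ without three-term progressions. So the middle third of $I_k$ contains such a set $S_k\subset n_k^{-1}\Z$ of size $n_k^{1-o(1)}$.

Choose a $C^\infty$ function $0\le g<1/4$ whose zero set is the closure of $\bigcup_kS_k$, and put
\[
f(x,y)=\mathbf 1\{y\le1/2-g(x)\}.
\]
Let $n=n_k$ and $P=(s,1/2)$ with $s\in S_k$, so that $f(P)=1$. For every grid offset with $0<|v|\le h_n$, one of $P\pm v$ has intensity zero. If $v$ is not horizontal, this is because one of them lies above $y=1/2$. If $v$ is horizontal, it is because $S_k$ contains no progression.

In class $\cE$ the window lies in the edge, where $f=1$, so its only pixel within $h_n$ of $P$ is $P$ itself. The risk at $P$ is then $\sigma^2$. In class $\cS$, the calculation \eqref{mix} with $N=1$ gives a risk of at least $\sigma^2/(1+4\sigma^2)$. Summing over $S_k$ completes the proof. \qed

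\end{document}
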